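\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Stp}{\mathsf{S}_{\mathsf{p}}}
\newcommand{\Lm}{\mathsf{L}_{\mathsf{m}}}
\newcommand{\Gm}{\mathsf{G}_{\mathsf{m}}}
\newcommand{\Fs}{\mathsf{F}_{\mathsf{s}}}
\newcommand{\Cm}{\mathsf{C}_{\mathsf{m}}}
\newcommand{\CM}{\mathsf{C}_{\mathsf{M}}}

\title{Sharp Dimension-Free Guarantees for the Symmetric Rank-One Formulation of the Maximum Clique Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

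\begin{document}

\maketitle

\begin{abstract}
The maximum clique problem can be written as the symmetric rank-one nonnegative approximation of a matrix in which every missing edge carries a penalty $d$. For a graph with $n$ vertices and adjacency matrix $A$, Belachew and Gillis proved that the local (resp.\ global) minima are the maximal (resp.\ maximum) cliques when $d\geq n$. When $d\geq 2n\|A+I\|_F$, they proved that every stationary point lies within $n\|A+I\|_F/(d+1)$ of a clique and rounds to it. In this paper, we replace all these bounds with optimal ones that depend on the graph only through its clique number $\omega$. The correspondence for the minima holds for $d+1>\omega$. Every nonzero stationary point rounds to a clique for $d+1\geq 3\omega/2$, and to a nonempty clique for $d+1\geq 2\omega$. None of the three thresholds can be lowered, for any $\omega$. We also compute the exact worst-case distance from a stationary point to the nearest clique for all $d+1\geq 3\omega/2$. For $\omega\geq2$ and $d+1\geq2\omega$, it lies between $0.3\,\omega^{3/2}/(d+1)$ and $\omega^{3/2}/(d+1)$. The main tool is a sharp inequality of Motzkin-Straus type for stationary points.
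\end{abstract}

\section{Introduction}

Let $G=(V,E)$ be a simple undirected graph with $V=\{1,\dots,n\}$. A \emph{clique} is a set of pairwise adjacent vertices; we allow it to be empty. It is \emph{maximal} if no vertex can be added to it, and \emph{maximum} if no clique has more vertices. The size of a maximum clique is the \emph{clique number} $\omega=\omega(G)$. The maximum clique problem (MCP), which asks for a clique of this size, is $\mathcal{NP}$-hard~\cite{GJ}. Its applications and algorithms are surveyed in~\cite{BBPP}.

Continuous formulations of the MCP go back to Motzkin and Straus~\cite{MS}, who expressed $\omega$ through a quadratic program on the simplex. Bomze~\cite{Bomze} regularized this program so that its local solutions are exactly the maximal cliques, and Hungerford and Rinaldi~\cite{HR} did so for a general class of regularizers. First-order methods, however, are usually only guaranteed to reach stationary points. We study a formulation for which these too can be related to cliques.

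\subsection{Belachew-Gillis Formulation}

Let $A$ be the adjacency matrix of $G$, let $B=A+I$, and let $J$ be the all-ones matrix. For a penalty $d\geq0$, the matrix $M_d=(1+d)B-dJ$ is obtained from $B$ by replacing each zero with $-d$. Belachew and Gillis~\cite{BG} introduced the problem
\begin{equation}\label{eq:P}
\min_{\bu\in\mathbb{R}^n_+}\ F(\bu)=\|M_d-\bu\bu^\top\|_F^2. \tag{R1N$_d$M}
\end{equation}
We identify a set $C\subseteq V$ with its indicator vector $\one_C$. The \emph{rounding} $\Phi(\bu)$ is the indicator vector of $\{i : u_i>1/2\}$.

\begin{theorem}[Belachew and Gillis~\cite{BG}, Th.~3, 4, 7 and Cor.~3]\label{th:BG}
Let $G$ have at least one edge. For $d\geq n$, the local (resp.\ global) minima of~\eqref{eq:P} are the maximal (resp.\ maximum) cliques of $G$. For $d\geq 2n\|B\|_F$, every stationary point $\bu$ is at Euclidean distance less than $n\|B\|_F/(d+1)$ from a clique, and $\Phi(\bu)$ is a clique.
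\end{theorem}

The formulation has since been used for point cloud registration~\cite{FS} and to prove that rank-two nonnegative matrix factorization is strongly $\mathcal{NP}$-hard~\cite{Van}. Both works rely on the condition $d\geq n$, which is also the one recorded for cliques in the recent paper~\cite{EG}. The size of the penalty matters in practice, since local methods have been observed to return worse solutions when it is large~\cite{BG,EG}.

\subsection{Contribution and Outline of the Paper}

We determine the optimal form of each part of Theorem~\ref{th:BG} in terms of the clique number. In Section~\ref{sec:main}, we show that
\begin{itemize}
\item the local (resp.\ global) minima are the maximal (resp.\ maximum) cliques for all graphs with clique number $\omega$ if and only if $d+1>\omega$ (Theorem~\ref{th:minima});
\item all nonzero stationary points of all these graphs round to cliques if and only if $d+1\geq 3\omega/2$, and to nonempty cliques if and only if $d+1\geq2\omega$ (Theorem~\ref{th:round});
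\item the objective value of a stationary point gives a sharp lower bound on the size of the clique that it contains (Theorem~\ref{th:size}); and
\item for $d+1\geq3\omega/2$, the largest possible distance from a stationary point to the nearest clique is given by an explicit formula, and is attained on a complete graph with a matching removed (Theorem~\ref{th:dist}). For $d+1\geq 2\omega$, it is at most $\omega^{3/2}/(d+1)$, and this order is optimal (Corollary~\ref{cor:order}).
\end{itemize}
Since $\|B\|_F\geq\omega$, the penalty needed for rounding decreases by a factor of at least $n$ on every graph, and the distance bound by a factor of at least $\sqrt n$. For a random graph of density $1/2$, the penalty drops from order $n^2$ to order $\log n$. For the instance brock800\_1 used in~\cite{BG}, where $\omega=23$, Theorem~\ref{th:BG} requires $d\geq800$ for the minima and $d>10^6$ for rounding. These conditions become $d>22$ and $d\geq33.5$.

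In Section~\ref{sec:algo}, we show that the rounding guarantee can be used without knowing $\omega$, and that it extends to approximate stationary points.

\section{Sharp Characterization of the Minima and Stationary Points}\label{sec:main}

In this section, we write down the optimality conditions of~\eqref{eq:P} and then derive the thresholds and the distance formula.

\subsection{Optimality Conditions}

Throughout the paper, we write
\[
t=d+1 \qquad\text{and}\qquad N=J-B.
\]
Thus $N$ is the adjacency matrix of the complement of $G$, and $M_d=J-tN$. For a nonzero vector $\bu\geq0$, we denote its support by $S$ and put
\[
\lambda=\|\bu\|_2^2 \qquad\text{and}\qquad s=\|\bu\|_1.
\]
We have $F(\bu)=\|M_d\|_F^2-2\bu^\top M_d\bu+\lambda^2$, so that
\[
\nabla F(\bu)=4(\lambda I-M_d)\bu,\qquad \nabla^2F(\bu)=4(\lambda I-M_d+2\bu\bu^\top).
\]
The point $\bu$ is \emph{stationary} if $\nabla F(\bu)$ is nonnegative and vanishes on $S$, that is, if
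\begin{equation}\label{eq:kkt}
\lambda u_i+t(N\bu)_i=s\quad(i\in S),\qquad\qquad t(N\bu)_i\geq s\quad(i\notin S).
\end{equation}
Multiplying by $u_i$ and summing gives
\begin{equation}\label{eq:energy}
\lambda^2+t\,\bu^\top N\bu=s^2,\qquad\text{hence}\qquad s\geq\lambda\quad\text{and}\quad F(\bu)=\|M_d\|_F^2-\lambda^2 .
\end{equation}
A clique $C$ has $F(\one_C)=\|M_d\|_F^2-|C|^2$, so $\lambda$ measures the quality of a stationary point on the scale of clique sizes. The origin is always stationary. It is never a local minimum, because $F(\epsilon\be_1)-F(\mathbf 0)=\epsilon^4-2\epsilon^2$.

\subsection{Optimal Thresholds and Distance Bounds}

\subsubsection{Link with the Biclique Problem and with Motzkin-Straus Programs}

The part of Theorem~\ref{th:BG} on stationary points was derived from the analogous result of Gillis and Glineur~\cite{GG} for the maximum-edge biclique problem. For that problem, Emine and Ghaddar~\cite{EG} recently showed that the optimal value, rather than the size of the graph, governs the penalty. If $d$ is at least the square root of the largest number of edges of a biclique, then the global solutions are the maximum bicliques and the nontrivial local solutions are maximal bicliques. (A maximal biclique need not be a local solution at that penalty.) Theorem~\ref{th:minima} is a two-sided counterpart for cliques, and it is the easiest of our results. Its proof uses the familiar transfer of weight between the ends of a missing edge~\cite{MS,HR,EG}. The optimal \emph{value} of~\eqref{eq:P} for $t\geq\omega$ already follows from the copositive form of the Motzkin-Straus theorem given by de Klerk and Pasechnik~\cite{dKP}.

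Our other results concern arbitrary stationary points. By~\eqref{eq:kkt}, $\bu/s$ is a KKT point of the maximization of $\bx^\top(A+\gamma I)\bx$ on the simplex, with a parameter $\gamma=1-\lambda/t$ that depends on $\bu$. Beretta, Torcinovich and Pelillo~\cite{BTP} relate such points to the regularity and the symmetries of their supports, and examine them on graphs that generalize stars. Equivalently, $\lambda\bu/s$ solves the linear complementarity problem with data $(I+\delta N,-\one)$, where $\delta=t/\lambda$. The solutions of this problem have $\ell_1$ norm at most $\omega$, by Pandit and Kulkarni~\cite{PK} for $\delta=1$ and by Chadha and Kulkarni~\cite{CK} for $\delta>1$. Lemma~\ref{lem:key} below lowers this bound to $2\omega/(1+\delta)$ when every vertex of the support has a non-neighbor in the support. This refinement is what leads to the exact distance.

\subsubsection{Definitions and Notations}

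As in~\cite{BG}, we denote by
\begin{itemize}
\item $\Stp$, $\Lm$ and $\Gm$ the sets of nonzero stationary points, local minima and global minima of~\eqref{eq:P};
\item $\Fs$, $\Cm$ and $\CM$ the sets of indicator vectors of cliques, maximal cliques and maximum cliques of $G$.
\end{itemize}
A \emph{non-neighbor} of $i$ is a vertex $j\neq i$ that is not adjacent to $i$. The \emph{core} of a nonzero vector $\bu\geq0$ is
\[
K=\{i\in S : (N\bu)_i=0\},
\]
the set of vertices of $S$ with no non-neighbor in $S$. It is a clique, possibly empty. We also define
\[
\kappa(\bu)=\frac{\|\bu\|_1^2}{\bu^\top(I+N)\bu}.
\]

For an integer $0\leq k\leq\omega$, let $T_k$ be the complete multipartite graph with $k$ parts of size one and $\omega-k$ parts of size two. Its clique number is $\omega$. Let
\[
\lambda_k=\tfrac12\Big(2\omega-k-t+\sqrt{(2\omega-k-t)^2+4kt}\Big).
\]
This is the largest root of the quadratic equation
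\begin{equation}\label{eq:root}
(\lambda-k)(t+\lambda)=2(\omega-k)\lambda .
\end{equation}
In particular, $\lambda_0=\max(0,2\omega-t)$, $\lambda_\omega=\omega$, and $\lambda_k>0$ for $k\geq1$. Finally, for $\lambda>0$, let
\[
c_k(\lambda)=\sqrt{\frac{\lambda^2+t\lambda}{\lambda^2+tk}}
\qquad\text{and}\qquad
\psi_k(\lambda)=\lambda+k-2k\,c_k(\lambda),
\]
and set $\psi_0(0)=0$.

\subsubsection{Key Lemmas}

The first lemma is the theorem of Motzkin and Straus. We recall its classical proof because Section~\ref{sec:algo} uses the construction.

\begin{lemma}[Motzkin and Straus~\cite{MS}]\label{lem:MS}
For every nonzero $\bw\geq0$, a clique $Q$ with $|Q|\geq\kappa(\bw)$ can be found in $O(n^2)$ arithmetic operations. In particular, $\kappa(\bw)\leq\omega$.
\end{lemma}
\begin{proof}
If $i$ and $j$ are non-neighbors, the form $\bw^\top(I+N)\bw$ is affine along $\be_i-\be_j$. If both lie in the support, we can therefore move all the weight of one of them to the other without decreasing $\kappa$. One pass over the pairs $(i,j)$ performs fewer than $n$ such moves, each of cost $O(n)$. It ends with a vector $\bw'$ whose support $Q$ is a clique, and $\kappa(\bw')=\|\bw'\|_1^2/\|\bw'\|_2^2\leq|Q|$.
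\end{proof}

\begin{lemma}\label{lem:basic}
Let $d\geq0$, let $\bu\in\Stp$ have core $K$, and let $\kappa=\kappa(\bu)$.
\begin{itemize}
\item[(a)] For $i\in K$, we have $u_i=s/\lambda\geq1$.
\item[(b)] If $t>\kappa$, then $\lambda\leq\kappa$.
\item[(c)] If $t\geq3\kappa/2$, then $\Phi(\bu)\in\Fs$.
\item[(d)] If $t\geq2\kappa$, then $K\neq\emptyset$ and $\Phi(\bu)=\one_K$.
\end{itemize}
\end{lemma}
\begin{proof}
Part (a) follows from~\eqref{eq:kkt} and~\eqref{eq:energy}. For the other parts, we eliminate $\bu^\top N\bu$ between~\eqref{eq:energy} and $s^2=\kappa(\lambda+\bu^\top N\bu)$, which gives
\begin{equation}\label{eq:identity}
(t-\kappa)s^2=\kappa\lambda(t-\lambda).
\end{equation}

(b) Since $s\geq\lambda$, we get $(t-\kappa)\lambda\leq\kappa(t-\lambda)$, that is, $\lambda\leq\kappa$.

(c) Let $i,j\in S$ be non-neighbors. By~\eqref{eq:kkt}, $(t+\lambda)\min(u_i,u_j)\leq\lambda u_i+tu_j\leq s$. Moreover,
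\begin{equation}\label{eq:square}
(t+\lambda)^2-8\lambda(t-\lambda)=(t-3\lambda)^2\geq0 .
\end{equation}
Therefore
\[
\min(u_i,u_j)^2\leq\frac{\kappa}{t-\kappa}\cdot\frac{\lambda(t-\lambda)}{(t+\lambda)^2}\leq 2\cdot\frac18=\frac14 ,
\]
and at least one of $u_i$ and $u_j$ is rounded to zero.

(d) By~\eqref{eq:identity}, $s^2\leq\lambda(t-\lambda)\leq t^2/4$. A vertex $i\in S\setminus K$ has a non-neighbor $j\in S$, and row $j$ of~\eqref{eq:kkt} gives $tu_i<s$, as observed in~\cite[Lemma~4]{BG}. Hence $u_i<1/2$, which together with (a) gives $\Phi(\bu)=\one_K$. If $K$ were empty, summing $tu_i^2<su_i$ over $S$ would give $t\lambda<s^2\leq\lambda(t-\lambda)$, which is impossible.
\end{proof}

The next lemma is our main tool. It controls the part of a stationary point that lies outside the core. Both inequalities are equalities when the complement of the graph is a perfect matching, in which case all entries of $\bx$ equal $\theta$. In general, entries above $\theta$ do occur, and we compensate for each of them using its non-neighbors.

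\begin{lemma}\label{lem:key}
Let $G'$ be a graph in which every vertex has a non-neighbor, and let $N'$ be the adjacency matrix of its complement. Let $0<r<1$ and $\theta=1/(1+r)$. If $\bx>0$ satisfies $(rI+N')\bx=\one$, then
\begin{itemize}
\item[(a)] $\|\bx\|_1\leq2\theta\,\omega(G')$;
\item[(b)] $\|\bx\|_2^2\leq\theta\|\bx\|_1$, provided that $r\leq1/2$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $\Gamma_i\neq\emptyset$ be the set of non-neighbors of $i$ in $G'$. Call $i$ \emph{heavy} if $x_i>\theta$. For a heavy vertex $i$, put
\[
a=x_i,\qquad b=\frac{1-a}{r},\qquad g=1-ra .
\]
From $a+rb=1=\theta+r\theta$, we obtain
\begin{equation}\label{eq:abg}
\theta-b=\frac{a-\theta}{r}>0\qquad\text{and}\qquad g-b=(1-r)(a-b).
\end{equation}
Row $i$ of the linear system says that $g=\sum_{j\in\Gamma_i}x_j>0$. For $j\in\Gamma_i$, row $j$ gives
\begin{equation}\label{eq:light}
x_j+\sum_{l\in\Gamma_j\setminus\{i\}}x_l\ \leq\ x_j+\frac1r\sum_{l\in\Gamma_j\setminus\{i\}}x_l\ =\ b\ <\ \theta .
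\end{equation}
In particular $b>0$, so $a<1$. Let $\bz$ agree with $\bx$ on $\Gamma_i$ and vanish elsewhere. Multiplying~\eqref{eq:light} by $x_j$ and summing over $j\in\Gamma_i$ gives
\begin{equation}\label{eq:z}
\|\bz\|_2^2\leq\bz^\top(I+N')\bz\leq gb .
\end{equation}
By~\eqref{eq:light}, a vertex of $\Gamma_i$ is not heavy and has no heavy non-neighbor other than $i$. Hence the sets $P_i=\{i\}\cup\Gamma_i$, with $i$ heavy, are pairwise disjoint. We partition the vertices into \emph{blocks}: the sets $P_i$, and one singleton for each remaining vertex. A singleton block $\{j\}$ has $x_j\leq\theta$.

(a) We define a random vector $\bw\geq0$ whose blocks are independent. On a singleton block, $w_j=x_j$. On a block $P_i$, the vector $\bw$ agrees with
\[
(a+g)\,\be_i\quad\text{with probability }\frac{a}{a+g},
\qquad\qquad
\frac{a+g}{g}\,\bz\quad\text{with probability }\frac{g}{a+g}.
\]
Then $\mathbb{E}[\bw]=\bx$, and $\|\bw\|_1=\|\bx\|_1$ for every outcome. Consider the difference
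\[
\mathbb{E}\big[\bw^\top(I+N')\bw\big]-\bx^\top(rI+N')\bx .
\]
By independence, the terms involving two different blocks cancel. A singleton block $\{j\}$ contributes $(1-r)x_j^2\leq(1-r)\theta x_j$. Writing $\zeta=\bz^\top(I+N')\bz$, a block $P_i$ contributes
\begin{align*}
&a(a+g)+\frac{a+g}{g}\,\zeta-\Big(ra^2+2ag+\zeta-(1-r)\|\bz\|_2^2\Big)\\
&\qquad=(1-r)a^2-ag+\frac ag\,\zeta+(1-r)\|\bz\|_2^2\\
&\qquad\stackrel{\eqref{eq:z}}{\leq}(1-r)a^2-a(g-b)+(1-r)gb\\
&\qquad\stackrel{\eqref{eq:abg}}{=}(1-r)\,b\,(a+g)\ \leq\ (1-r)\,\theta\sum_{j\in P_i}x_j .
\end{align*}
Since $\bx^\top(rI+N')\bx=\|\bx\|_1$, summing over the blocks yields
\[
\mathbb{E}\big[\bw^\top(I+N')\bw\big]\leq\big(1+(1-r)\theta\big)\|\bx\|_1=2\theta\|\bx\|_1 .
\]
By Lemma~\ref{lem:MS}, the left-hand side is at least $\|\bx\|_1^2/\omega(G')$. This proves (a).

(b) It suffices to show that the sum of $x_j(x_j-\theta)$ over each block is nonpositive. This is clear for singletons. For $P_i$, by~\eqref{eq:z} and~\eqref{eq:abg}, the sum is at most
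\[
a(a-\theta)+g(b-\theta)=(a-\theta)\Big(a-\frac gr\Big)=\frac{(a-\theta)(2ra-1)}{r}.
\]
This is nonpositive because $\theta<a<1$ and $r\leq1/2$.
\end{proof}

The last lemma provides all our extremal examples.

\begin{lemma}\label{lem:ex}
Let $d\geq0$ and $0\leq k\leq\omega$ be such that $\lambda_k>0$. Put $p=\lambda_k/(t+\lambda_k)$ and $c=c_k(\lambda_k)$. Let $\bu^{(k)}$ equal $c$ on the parts of size one of $T_k$, and $cp$ on the other vertices. Then $\bu^{(k)}$ is a stationary point for $T_k$, its core $K$ has size $k$, and
\[
\|\bu^{(k)}\|_2^2=\lambda_k,\qquad\|\bu^{(k)}-\one_K\|_2^2=\psi_k(\lambda_k).
\]
In particular, for $t<2\omega$, all entries of $\bu^{(0)}$ equal $\sqrt{1-t/(2\omega)}$.
\end{lemma}
\begin{proof}
Let $\by=\bu^{(k)}/c$. By~\eqref{eq:root}, $2(\omega-k)p=\lambda_k-k$. Hence $\|\by\|_1=\lambda_k$, and
\[
\|\by\|_2^2=k+p(\lambda_k-k)=\frac{\lambda_k^2+tk}{t+\lambda_k}=\frac{\lambda_k}{c^2}.
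\]
Thus $\|\bu^{(k)}\|_2^2=\lambda_k$. Every vertex satisfies $\lambda_ky_i+t(N\by)_i=\lambda_k=\|\by\|_1$, and multiplying by $c$ gives~\eqref{eq:kkt}. The core consists of the parts of size one, so $\|\bu^{(k)}-\one_K\|_2^2=\lambda_k+k-2kc$. For $k=0$, there are $2\omega$ equal entries whose squares add up to $2\omega-t$.
\end{proof}

\subsubsection{Local and Global Minima}

\begin{theorem}\label{th:minima}
If $d+1>\omega(G)$, then $\Lm=\Cm=\Fs\cap\Stp$ and $\Gm=\CM$, and all local minima are strict. For every $\omega$ and every $d\geq0$ with $d+1\leq\omega$, the graph $T_0$ has $\Lm\neq\Cm$ and $\Gm\neq\CM$.
\end{theorem}
\begin{proof}
Let $t>\omega$. Suppose first that $\bu\in\Stp$ and that $S$ is a clique. Then $s=\lambda$ by~\eqref{eq:energy}, so $\bu=\one_S$ by Lemma~\ref{lem:basic}(a). By~\eqref{eq:kkt}, every vertex outside $S$ has a non-neighbor in $S$. Hence $\bu\in\Cm$. In particular, $\Fs\cap\Stp\subseteq\Cm$.

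Next, let $\bu\in\Lm$, and suppose that $S$ contains two non-neighbors $i$ and $j$. The vector
\[
\bh=\be_i-\be_j-\frac{u_i-u_j}{\lambda}\,\bu
\]
is orthogonal to $\bu$ and supported in $S$, so $\bu\pm\epsilon\bh$ is feasible for small $\epsilon$. Since $(\lambda I-M_d)\bu$ vanishes on $S$, the second-order necessary condition reads
\begin{equation}\label{eq:second}
0\leq\bh^\top\nabla^2F(\bu)\bh=4(\be_i-\be_j)^\top(\lambda I-M_d)(\be_i-\be_j)=8(\lambda-t).
\end{equation}
But $\lambda\leq\omega<t$ by Lemmas~\ref{lem:MS} and~\ref{lem:basic}(b). Hence $S$ is a clique, and $\Lm\subseteq\Cm$.

Conversely, let $C$ be a maximal clique. The entries of $\nabla F(\one_C)$ vanish on $C$ and are at least $4(t-|C|)>0$ outside $C$. The principal submatrix of $\nabla^2F(\one_C)$ indexed by $C$ is $4(|C|I+J)$, which is positive definite. By the second-order sufficient condition, $\one_C$ is a strict local minimum. This proves $\Lm=\Cm=\Fs\cap\Stp$. Since $F$ is coercive and $F(\one_C)=\|M_d\|_F^2-|C|^2$, the equality $\Lm=\Cm$ implies $\Gm=\CM$, whatever the value of $d$.

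Finally, let $t\leq\omega$ and $G=T_0$. Then $\lambda_0=2\omega-t\geq\omega$. By~\eqref{eq:energy}, the point $\bu^{(0)}$ is at least as good as every maximum clique, although it is not a clique. Hence $\Gm\neq\CM$, and therefore $\Lm\neq\Cm$.
\end{proof}

\subsubsection{Stationary Points and Cliques}

We now give the exact thresholds for rounding.

\begin{theorem}\label{th:round}
Let $G$ have clique number $\omega$, and let $\bu\in\Stp$.
\begin{itemize}
\item[(a)] If $d+1\geq3\omega/2$, then $\Phi(\bu)$ is a clique.
\item[(b)] If $d+1\geq2\omega$, then $\Phi(\bu)$ is a nonempty clique, namely the core of $\bu$.
\end{itemize}
For every $\omega$, each conclusion fails on $T_0$ for every smaller $d\geq0$.
\end{theorem}
\begin{proof}
Since $\kappa(\bu)\leq\omega$, both statements follow from Lemma~\ref{lem:basic}. For $t<2\omega$, the entries of $\bu^{(0)}$ equal $\sqrt{1-t/(2\omega)}$. If $t<3\omega/2$, they exceed $1/2$, so $\Phi(\bu^{(0)})$ is the whole vertex set of $T_0$, which is not a clique. If $3\omega/2\leq t<2\omega$, then $\Phi(\bu^{(0)})=\mathbf 0$.
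\end{proof}

By Lemma~\ref{lem:basic}(a), rounding always retains the core. The next result shows that a stationary point with a good objective value has a large core.

\begin{theorem}\label{th:size}
Let $t=d+1>\omega$, and let $\bu\in\Stp$ have a core of size $k$. Then $\lambda=\|\bu\|_2^2$ satisfies $k\leq\lambda\leq\lambda_k$, and
\begin{equation}\label{eq:loss}
\lambda-k\leq\frac{2\lambda(\omega-\lambda)}{t-\lambda}.
\end{equation}
Both upper bounds are attained by every point $\bu^{(k)}$ of Lemma~\ref{lem:ex}.
\end{theorem}
\begin{proof}
We have $\lambda\leq\omega$ by Lemmas~\ref{lem:MS} and~\ref{lem:basic}(b), so $r=\lambda/t$ lies in $(0,1)$. Put $\theta=1/(1+r)$ and $p=r\theta=\lambda/(t+\lambda)$. Let $R=S\setminus K$ and $\by=\lambda\bu/s$. Then $\by$ equals one on $K$ and $\|\by\|_1=\lambda$, so that
\[
\|\by(R)\|_1=\lambda-k\geq0 .
\]
Suppose that $R\neq\emptyset$, and let $G'$ be the subgraph induced by $R$. Every vertex of $K$ is adjacent to every vertex of $R$. Hence $\omega(G')\leq\omega-k$, and each vertex of $R$ has a non-neighbor in $R$. By~\eqref{eq:kkt}, the vector $\bx=\by(R)/r=t\bu(R)/s$ satisfies $(rI+N')\bx=\one$. Lemma~\ref{lem:key} gives
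\begin{align}
\lambda-k&\leq2p(\omega-k),\label{eq:l1}\\
\|\by(R)\|_2^2&\leq p(\lambda-k)\qquad\text{if }\lambda\leq t/2.\label{eq:l2}
\end{align}
Both inequalities also hold when $R=\emptyset$, since then $\lambda=k$.

Inequality~\eqref{eq:l1} says that $(\lambda-k)(t+\lambda)\leq2(\omega-k)\lambda$. Comparing with~\eqref{eq:root} gives $\lambda\leq\lambda_k$. Subtracting $2\lambda(\lambda-k)$ from both sides gives~\eqref{eq:loss}. For $\bu^{(k)}$, we have $\lambda=\lambda_k$, and both bounds are equalities.
\end{proof}

\subsubsection{Distance between Stationary Points and Cliques}

We are now ready for our main result. Define
\[
\Delta(\omega,d)=\Big(\max_{0\leq k\leq\omega}\psi_k(\lambda_k)\Big)^{1/2}.
\]

\begin{theorem}\label{th:dist}
Let $\omega\geq1$ and $d+1\geq3\omega/2$. Then
\[
\max_{G:\ \omega(G)=\omega}\ \ \max_{\bu\in\Stp}\ \ \min_{\bu_c\in\Fs}\ \|\bu-\bu_c\|_2\ =\ \Delta(\omega,d),
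\]
where $G$ ranges over graphs with any number of vertices. The inner minimum is attained at $\Phi(\bu)$, and the outer maximum at one of the graphs $T_0,\dots,T_\omega$.
\end{theorem}
\begin{proof}
The vector $\Phi(\bu)$ is a binary vector nearest to $\bu$, and it belongs to $\Fs$ by Theorem~\ref{th:round}. Hence it attains the inner minimum.

For the upper bound, we keep the notation of the proof of Theorem~\ref{th:size}. It suffices to show that $\|\bu-\one_K\|_2\leq\Delta(\omega,d)$. With $c=s/\lambda\geq1$, we have $\bu=c\by$ and
\begin{equation}\label{eq:dist}
\|\bu-\one_K\|_2^2=\lambda+k-2kc\leq\lambda-k .
\end{equation}
If $k=0$, the squared distance is $\lambda\leq\lambda_0=\psi_0(\lambda_0)$. For $k\geq1$, we distinguish two cases.
\begin{itemize}
\item Suppose that $\lambda\leq t/2$. By~\eqref{eq:l2},
\[
\frac{\lambda}{c^2}=\|\by\|_2^2\leq k+p(\lambda-k)=\frac{\lambda^2+tk}{t+\lambda}.
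\]
Hence $c\geq c_k(\lambda)$, and $\|\bu-\one_K\|_2^2\leq\psi_k(\lambda)$. We claim that $\psi_k$ is increasing on $[k,\infty)$. Indeed, for $\mu\geq k$,
\[
c_k(\mu)^2=1+\frac{t(\mu-k)}{\mu^2+tk}\geq1
\qquad\text{and}\qquad
2c_k(\mu)c_k'(\mu)\leq\frac{t}{\mu^2+tk}<\frac1k ,
\]
so that $\psi_k'(\mu)=1-2kc_k'(\mu)>0$. Since $k\leq\lambda\leq\lambda_k$, we conclude that $\psi_k(\lambda)\leq\psi_k(\lambda_k)$.

\item Suppose that $\lambda>t/2$. Then $t<2\lambda\leq2\omega$. Also $\lambda>t/2>2\omega-t$, because $t\geq3\omega/2$. Therefore
\[
(2\omega-t)(t-\lambda)-2\lambda(\omega-\lambda)=(2\lambda-t)(\lambda+t-2\omega)>0 .
\]
With~\eqref{eq:dist} and~\eqref{eq:loss}, this gives $\|\bu-\one_K\|_2^2<2\omega-t=\psi_0(\lambda_0)$.
\end{itemize}

For the lower bound, choose $k$ maximizing $\psi_k(\lambda_k)$. We may assume that $\lambda_k>0$, because $\psi_0(0)=0=\psi_\omega(\lambda_\omega)$. Consider the point $\bu^{(k)}$ for the graph $T_k$. The two vertices of a part of size two carry equal entries. Since $\Phi(\bu^{(k)})$ is a clique, both are rounded to zero. Hence $\Phi(\bu^{(k)})=\one_K$ by Lemma~\ref{lem:basic}(a), and the squared distance from $\bu^{(k)}$ to $\Fs$ is $\psi_k(\lambda_k)$ by Lemma~\ref{lem:ex}.
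\end{proof}

\begin{corollary}\label{cor:order}
If $d+1\geq2\omega$, then every $\bu\in\Stp$ satisfies
\[
\|\bu-\Phi(\bu)\|_2\leq\Delta(\omega,d)\leq\frac{\omega^{3/2}}{d+1}.
\]
If moreover $\omega\geq2$, then $\Delta(\omega,d)\geq0.3\,\omega^{3/2}/(d+1)$. For fixed $\omega$,
\[
\lim_{d\to\infty}(d+1)\,\Delta(\omega,d)=\max_{k\in\{1,\dots,\omega\}}\sqrt{k(\omega^2-k^2)} .
\]
\end{corollary}
\begin{proof}
The first inequality is Theorem~\ref{th:dist}. The estimates of $\Delta(\omega,d)$ are proved in Appendix~\ref{app}.
\end{proof}

\begin{remark}
A dimension-free bound holds in the whole range of Theorem~\ref{th:minima}. By~\eqref{eq:dist}, a stationary point is within $\sqrt\omega$ of its core whenever $t>\omega$. Together with Corollary~\ref{cor:order}, this bounds its distance to $\Fs$ by $2\omega^{3/2}/(d+1)$ for all $d+1>\omega$. For $d+1<\omega$, no bound in terms of $\omega$ and $d$ exists. Indeed, the complete $\omega$-partite graph with parts of size $m$ has a constant stationary point with $\lambda=t+m(\omega-t)$. Its distance to $\Fs$ is at least $\sqrt\lambda-\sqrt\omega$, which tends to infinity with $m$.
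\end{remark}

\section{Consequences for Clique Finding Algorithms}\label{sec:algo}

The projected gradient method of~\cite{BG} increases $d$ progressively up to $2n\|B\|_F$. By Theorem~\ref{th:round}, this cap can be replaced with $2\bar\omega-1$ for any upper bound $\bar\omega$ on $\omega$, such as the number of colors in a greedy coloring. In this section, we show that neither such a bound nor exact stationarity is needed.

\subsection{Choosing the Penalty without the Clique Number}

For an arbitrary penalty, a stationary point that does not round to a nonempty clique reveals a clique that is large relative to $d$.

\begin{theorem}\label{th:cert}
Let $d\geq0$ and $\bu\in\Stp$, and let $Q$ be the clique computed from $\bu$ in Lemma~\ref{lem:MS}.
\begin{itemize}
\item[(a)] If $\bu\in\Lm\setminus\Cm$, then $|Q|\geq d+1$.
\item[(b)] If $\Phi(\bu)$ is not a clique, then $|Q|>2(d+1)/3$.
\item[(c)] If $\Phi(\bu)=\mathbf 0$, then $|Q|>(d+1)/2$.
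\end{itemize}
\end{theorem}
\begin{proof}
Recall that $|Q|\geq\kappa(\bu)$. Parts (b) and (c) follow from Lemma~\ref{lem:basic}(c) and (d). For (a), neither the first step of the proof of Theorem~\ref{th:minima} nor inequality~\eqref{eq:second} uses any assumption on $d$. They show that $S$ is not a clique and that $\lambda\geq t$. By Lemma~\ref{lem:basic}(b), this forces $\kappa(\bu)\geq t$.
\end{proof}

This gives a simple rule. Keep the largest clique $C$ found so far, starting from a single vertex, and compute a nonzero stationary point $\bu$ with $d=2|C|-1$. Then either $\Phi(\bu)$ is a nonempty clique, or $|Q|>|C|$ and $Q$ replaces $C$. Over any number of runs, rounding fails at most $\omega-1$ times, and the penalty never exceeds $2\omega-1$.

\subsection{Rounding Approximate Stationary Points}

A constant relative accuracy in the optimality conditions is enough for rounding.

\begin{theorem}\label{th:approx}
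Let $0\leq\epsilon\leq1/3$ and $d+1\geq2(1+\epsilon)\omega$. Let $\bu\geq0$ be a nonzero vector such that $|(\nabla F(\bu))_i|\leq4\epsilon\|\bu\|_1$ for all $i$ in its support. Then $\Phi(\bu)$ is a nonempty clique.
\end{theorem}
\begin{proof}
Put $\eta=1+\epsilon$. The hypothesis says that
\[
(1-\epsilon)s\leq\lambda u_i+t(N\bu)_i\leq\eta s\qquad(i\in S).
\]
Multiplying by $u_i$ and summing gives $\lambda^2+t\,\bu^\top N\bu\leq\eta s^2$. By Lemma~\ref{lem:MS},
\[
2\eta s^2\leq\frac{ts^2}{\omega}\leq t\lambda+t\,\bu^\top N\bu\leq\lambda(t-\lambda)+\eta s^2 .
\]
Hence $\lambda^2\leq\eta s^2\leq\lambda(t-\lambda)$. If $i,j\in S$ are non-neighbors, then~\eqref{eq:square} gives
\[
\min(u_i,u_j)^2\leq\frac{\eta^2s^2}{(t+\lambda)^2}\leq\frac\eta8<\frac14,
\]
so $\Phi(\bu)$ is a clique. If the core were empty, we would have $tu_i<\eta s$ for all $i\in S$. This would give $t\lambda<\eta s^2\leq\lambda(t-\lambda)$, which is impossible. Finally, a vertex $i$ of the core satisfies
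\[
u_i\geq\frac{(1-\epsilon)s}{\lambda}\geq\frac{1-\epsilon}{\sqrt{1+\epsilon}}\geq\frac1{\sqrt3}>\frac12,
\]
so $\Phi(\bu)\neq\mathbf 0$.
\end{proof}

\section{Conclusion}

In this paper, we showed that the guarantees of the Belachew-Gillis formulation depend on the clique number and not on the number of vertices. In terms of $d+1$, the exact thresholds are $\omega$ for the local and global minima (Theorem~\ref{th:minima}), and $3\omega/2$ and $2\omega$ for rounding stationary points to cliques and to nonempty cliques (Theorem~\ref{th:round}). We also determined the best objective value of a stationary point with a core of given size (Theorem~\ref{th:size}), and the worst-case distance to a clique over the whole range in which rounding is guaranteed (Theorem~\ref{th:dist}). These statements are optimal over the class of graphs with a given clique number; a particular graph may admit smaller penalties. For $\omega<d+1<3\omega/2$, the worst-case distance is at most $\sqrt\omega$, and we leave its exact value open.

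\appendix

\section{Proof of Corollary~\ref{cor:order}}\label{app}

Let $t\geq2\omega$. Then $\lambda_0=0$, so only $1\leq k\leq\omega$ matters. Write $\lambda=\lambda_k$, $\sigma=\lambda-k$, $c=c_k(\lambda)$ and $p=\lambda/(t+\lambda)$. Applying Lemma~\ref{lem:basic}(b) and Theorem~\ref{th:size} to $\bu^{(k)}$, we get $k\leq\lambda\leq\omega$ and
\begin{equation}\label{eq:sigma}
\sigma=2p(\omega-k)=\frac{2\lambda(\omega-\lambda)}{t-\lambda}.
\end{equation}

\paragraph{Upper bound.} Let $\xi=1-c^{-2}=t\sigma/(\lambda(t+\lambda))$, which lies in $[0,1)$. Then $c=(1-\xi)^{-1/2}\geq1+\xi/2$, so
\[
\psi_k(\lambda)\leq\sigma-k\xi=\frac{\sigma(\lambda^2+t\sigma)}{\lambda(t+\lambda)}
\stackrel{\eqref{eq:sigma}}{=}\frac{2\lambda(\omega-\lambda)}{t^2-\lambda^2}\Big(\lambda+\frac{2t(\omega-\lambda)}{t-\lambda}\Big).
\]
With $\ell=\lambda/\omega\in(0,1]$ and $r=\lambda/t\leq\ell/2$, this becomes
\[
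\frac{t^2\psi_k(\lambda)}{\omega^3}\leq\frac{2\ell(1-\ell)}{1-r^2}\Big(\ell+\frac{2(1-\ell)}{1-r}\Big).
\]
The right-hand side is nondecreasing in $r$, so we may replace $r$ with $\ell/2$. The factor in parentheses then equals $2-\ell^2/(2-\ell)$, which is at most $2(1-\ell^2/4)$. Hence
\[
\frac{t^2\psi_k(\lambda)}{\omega^3}\leq4\ell(1-\ell)\leq1 .
\]

\paragraph{Lower bound.} By Lemma~\ref{lem:ex},
\begin{equation}\label{eq:split}
\psi_k(\lambda)=k(c-1)^2+2(\omega-k)c^2p^2 .
\end{equation}
Let $\omega\geq2$ and $k=\lceil\omega/2\rceil$, so that $\omega/2\leq k\leq2\omega/3\leq t/3$. Then $c\geq1$ and $p\geq k/(t+k)\geq3\omega/(8t)$. Therefore
\[
\psi_k(\lambda)\geq2\cdot\frac\omega3\cdot\frac{9\omega^2}{64t^2}=\frac{3\omega^3}{32t^2}>0.09\,\frac{\omega^3}{t^2}.
\]

\paragraph{Limit.} Fix $\omega$ and $k$, and let $t\to\infty$. By~\eqref{eq:sigma}, $\lambda\to k$, $tp\to k$ and $t\sigma\to2k(\omega-k)$. Since $c^2-1=t\sigma/(\lambda^2+tk)$, we have $c\to1$ and $t(c-1)\to\omega-k$. By~\eqref{eq:split},
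\[
t^2\psi_k(\lambda_k)\ \longrightarrow\ k(\omega-k)^2+2k^2(\omega-k)=k(\omega^2-k^2).
\]
Taking the maximum over the finitely many values of $k$ completes the proof. \qed

\end{document}
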